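# Implicit Bias of Direct Feedback Alignment for Deep Tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct feedback alignment (DFA) trains a neural network by sending the output error to each hidden layer through a fixed random matrix. Experiments suggest that the forward weights align with these matrices, and that the feedback, rather than the initialization, determines the trained network. Whether this holds for deep nonlinear networks has remained open. We determine the limit of DFA for tanh networks of any depth under the cross-entropy loss, with generic feedback for two classes and sign feedback for more classes. Our condition on the data covers nearly-orthogonal data, clustered data, and $n$ Gaussian inputs in dimension of order $n\log n$. We prove that, from any initialization and for a small enough output step size, every weight matrix converges in direction to an explicit limit that depends only on the data and the signs of the feedback. For orthogonally separable data, all step sizes are allowed. We also show that independence of the initialization fails on general linearly separable data.

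## 1 Introduction

Backpropagation requires each neuron to know the forward weights downstream of it. This is considered biologically implausible, and it prevents layers from being updated in parallel. Lillicrap et al. (2016) discovered that fixed random matrices can replace these weights. The direct variant, DFA (Nøkland, 2016), can train architectures as large as transformers (Launay et al., 2020).

Refinetti et al. (2021) explain this success through two effects. The first is *weight alignment*: if $B_l$ is the feedback matrix of layer $l$, the weights take the form $W_l=B_lA_lB_{l-1}^\top$. Alignment is called *strong* when $A_l$ is a multiple of the identity. The second is *degeneracy breaking*: among the many networks that fit the data, DFA selects one determined by the feedback. For deep networks, they derive the first effect for linear activations and zero initialization. With nonlinear activations, they support both effects by experiments. This leaves the following question:

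> *Which network does direct feedback alignment converge to when the network is deep and nonlinear?*

DFA does not follow the gradient of the loss, so the usual max-margin theory does not apply. However, a neuron trained by DFA obeys the same kind of update as a neuron in a two-layer network with a frozen second layer. Kou, Chen and Gu (2023) analyzed that update for infinite time, by decomposing the weights along the data and proving that the examples balance automatically. We carry their method through all layers of a deep network and obtain the following results.

- **Degeneracy breaking.** Under a condition on the data and for a small output step size, every layer converges in direction to an explicit limit that does not depend on the initialization. The hidden representation of each example converges to the sign pattern of the feedback column of its class.
- **Weight alignment.** For wide sign feedback with at least four classes, the limit direction is $B_l(B_{l-1}^\top B_{l-1})^{-1}B_{l-1}^\top$. For Gaussian feedback and two classes, strong alignment fails, and the limiting cosine tends to $2/\pi$ with the width.
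- **Role of the assumptions.** On orthogonally separable data, no step size restriction is needed. On general separable data, degeneracy breaking is false, and the constant in our pairwise condition on the data is optimal.

## 2 Related Work

**Theory of feedback alignment.** Linear networks are studied by Lillicrap et al. (2016), Girotti et al. (2021), Frenkel et al. (2021), and Garg and Vempala (2022). Song et al. (2021) prove convergence for wide two-layer nonlinear networks in the lazy regime, where they show that alignment does not occur. They prove alignment for regularized linear networks and name multilayer networks as an open direction. Robertson and Koyejo (2024) derive a conservation law. They use it to prove convergence of the two-layer leaky ReLU flow on orthogonally separable or nearly-orthogonal data, from an initialization that is already aligned. They leave open both deep networks and the emergence of alignment. Rank collapse under random feedback is examined by Boeshertz et al. (2026).

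**Implicit bias of gradient descent.** Soudry et al. (2018) prove convergence to the max-margin direction for linear models. We borrow their splitting of the iterate into that direction and a bounded residual. Nearly-orthogonal data are studied by Frei et al. (2023) and Kou et al. (2023). From the latter paper, which builds on Cao et al. (2022), we take the data-correlated decomposition, the recurrence $x_{t+1}-x_t\asymp e^{-x_t}$, and the induction behind automatic balance. We also use the perceptron argument of Novikoff (1962) and the distance-to-polyhedron potential of Agmon (1954).

## 3 Preliminaries

**Notation.** Norms are Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_{\rm op}$ is the spectral norm. We write $A^+$ for the pseudoinverse, $e_k$ for the standard basis of $\mathbb R^K$, and $\Pi=I-\frac1K\mathbf 1\mathbf 1^\top$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

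**Deep tanh network.** The sample is $(x_i,y_i)\in\mathbb R^d\times[K]$ for $i\in[n]$, and every class occurs in it. Let $\sigma=\tanh$. The network has $L\ge1$ hidden layers of widths $m_1,\dots,m_L$:
$$h_{0,i}=x_i,\qquad h_{l,i}=\sigma(W_lh_{l-1,i}),\qquad p_i=\operatorname{softmax}(Vh_{L,i}).$$
The training loss is $\mathcal L=-\frac1n\sum_i\log p_{i,y_i}$. When $K=2$, we set $\tilde x_i=x_i$ in class 1 and $\tilde x_i=-x_i$ in class 2.

**Direct feedback alignment.** Fix feedback matrices $B_l\in\mathbb R^{m_l\times K}$ and step sizes $\eta,\eta_{\rm out}>0$. With $u_i=e_{y_i}-p_i$, and all right-hand sides evaluated at time $t$,
$$W_l^{(t+1)}=W_l^{(t)}+\frac\eta n\sum_i\big[(B_lu_i)\odot\sigma'(W_lh_{l-1,i})\big]h_{l-1,i}^\top,\qquad V^{(t+1)}=V^{(t)}+\frac{\eta_{\rm out}}n\sum_iu_ih_{L,i}^\top.\tag{1}$$

Throughout, **each row of each $B_l$ takes exactly two distinct values**. For $K=2$, this holds almost surely for Gaussian or uniform feedback. For larger $K$, it includes sign feedback (Han and Yoo, 2019) without constant rows.

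Let $S_l\in\{\pm1\}^{m_l\times K}$ equal $+1$ where a row of $B_l$ takes its larger value, and $-1$ elsewhere. Its column $s_{l,k}$ is the *code* of class $k$ in layer $l$, as in error-correcting output codes (Dietterich and Bakiri, 1995).

**Definition 3.1.** Vectors $\xi_1,\dots,\xi_N$ are *separable* if some $w$ satisfies $\langle w,\xi_j\rangle\ge1$ for all $j$. The shortest such vector $\hat w$ is the *max-margin vector*, and $\mu=1/\|\hat w\|$ is the *margin*. A separable family is *regular* if
$$\min_j|\langle v,\xi_j\rangle|\le\mu\|v\|\quad\text{for every nonnegative combination } v \text{ of the } \xi_j.$$

We use the standard identities $\mu=\max_{\|v\|=1}\min_j\langle v,\xi_j\rangle=\operatorname{dist}(0,\operatorname{conv}\{\xi_j\})$.

The *task* of neuron $r$ in layer $l$ is the family
$$\{S_1[r,y_i]\,x_i\}_{i\in[n]}\ \ \text{if } l=1,\qquad \{S_l[r,k]\,s_{l-1,k}\}_{k\in[K]}\ \ \text{if } l\ge2.$$
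Let $\hat W_l$ be the matrix whose rows are the max-margin vectors of these tasks, and let $\hat V=\Pi S_L^+$.

## 4 Main Results

We make one assumption on the data and one on the feedback.

- **(D)** Every first-layer task is regular.
- **(F)** Every task in layers $l\ge2$ is regular. Moreover, either $K=2$, or $S_L^\top S_L$ is invertible and $\Pi(S_L^\top S_L)^{-1}$ has negative off-diagonal entries.

The rates below display only the dependence on $t$.

**Theorem 4.1 (Limit of DFA).** *Assume (D) and (F), and fix any $\eta,D>0$. There is $\eta_0>0$, depending on the data, the feedback, $\eta$ and $D$, such that the following hold for every $\eta_{\rm out}\le\eta_0$ and every initialization whose matrices have norm at most $D$.*

- *Every layer converges in direction:*
$$\frac{W_l^{(t)}}{\frac12\log\log t}\to\hat W_l\quad(l\in[L]),\qquad\frac{V^{(t)}}{\log t}\to\hat V.$$
- *The representations collapse onto the codes: $\|h_{l,i}^{(t)}-s_{l,y_i}\|=O(1/\log t)$ for all $l$ and $i$.*
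- *All margins agree up to a constant: $\langle e_{y_i}-e_k,V^{(t)}h^{(t)}_{L,i}\rangle=\log t+O(1)$ for all $i$ and $k\ne y_i$.*
- *The training loss is $\Theta(1/t)$.*

**Proposition 4.2.** *Assumption (D) holds in each of the following cases.*

*(a) The sample splits into $g$ groups, each contained in one class. Inner products within a group, including squared norms, are at least $\lambda>0$. Inner products across groups are at most $\lambda/(2g)$ in absolute value.*

*(b) $K=2$, the $\tilde x_i$ are separable with margin $\mu$, and $\langle\tilde x_i,\tilde x_{i'}\rangle\ge-\mu^2$ for all $i,i'$.*

*(c) With probability $1-\delta$, if the $x_i$ are i.i.d. $\mathcal N(0,I/d)$, independent of the labels and the feedback, and $d\ge Cn\log(2nm_1/\delta)$ for an absolute constant $C$.*

*Assumption (F) holds in each of the following cases.*

*(d) $K=2$, for all widths.*

*(e) Every $S_l$ has orthogonal columns.*

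*(f) With probability $1-\delta$, if $K\ge3$, the feedback rows are independent uniform non-constant sign vectors, and all widths are at least $C_K\log(2L/\delta)$.*

*In cases (d) and (e), and in case (f) with $K\ge4$, we have $\hat W_l=S_lS_{l-1}^+$ for $l\ge2$.*

**Remark.** With singleton groups, case (a) is near-orthogonality: $\min_i\|x_i\|^2\ge2n\max_{i\ne i'}|\langle x_i,x_{i'}\rangle|$. With one group per class, it places no restriction on $n$. No analogue of Theorem 4.1 can hold for backpropagation, because flipping the sign of a hidden unit at initialization flips it along the whole trajectory.

**Corollary 4.3 (Alignment).** *In the setting of Theorem 4.1:*

- *For sign feedback in case (e), or in case (f) with $K\ge4$, the limit direction of $W_l$ for $l\ge2$ is $B_l(B_{l-1}^\top B_{l-1})^{-1}B_{l-1}^\top$. Its cosine with $B_lB_{l-1}^\top$ equals $1$ in case (e). In case (f), the cosine tends in probability to $\big(1+\frac{K-1}{(2^{K-1}-1)^2}\big)^{-1/2}$ as the widths grow.*
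- *For $K=2$, let $b_l=B_l(e_1-e_2)$ and $\chi_l=\|b_l\|_1/(\sqrt{m_l}\|b_l\|)$. The cosine between $W_l^{(t)}$ and $b_lb_{l-1}^\top$ tends to $\chi_l\chi_{l-1}$ for $l\ge2$. In every layer, the cosine between the DFA signal $B_lu_i$ and the backpropagated signal $\partial\log p_{i,y_i}/\partial h_{l,i}$ tends to $\chi_l$.*

For Gaussian feedback, $\chi_l\to\sqrt{2/\pi}$ as $m_l\to\infty$, by the law of large numbers.

**Theorem 4.4 (Arbitrary step sizes).** *Let $K=2$, $L\ge2$, and $\langle\tilde x_i,\tilde x_{i'}\rangle>0$ for all $i,i'$. Then the conclusions of Theorem 4.1 hold for all step sizes and all initializations.*

**Theorem 4.5 (Separability is not enough).** *For every $\varepsilon>0$, there is a separable sample with $n=K=d=2$ and $\langle\tilde x_1,\tilde x_2\rangle\ge-(1+\varepsilon)\mu^2$ that has the following property. For any $L\ge2$, $m_1\ge2$, feedback and $\eta$, there are two initializations such that, for all small enough $\eta_{\rm out}$:*

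- *From the first, the conclusions of Theorem 4.1 hold.*
- *From the second, the loss is $\Theta(1/t)$, but one coordinate of $h_{1,2}^{(t)}$ converges to the opposite of its code entry.*

**Comparison with previous work.** The alignment formula of Refinetti et al. (2021) is derived for linear networks started at zero, and its matrices $A_l$ depend on the whole history of errors. We identify the limit for nonlinear networks and general initializations. The convergence theorems of Song et al. (2021) and Robertson and Koyejo (2024) concern one hidden layer and a scalar output, and do not identify a limit direction. Our results allow any depth, several classes, discrete steps and a misaligned start. Outside Theorem 4.4, they require a small output step size. Since (1) depends on $\eta$ only through $\eta B_l$, this is equivalent to a common small step size with a large feedback gain.

## 5 Overview of Proof Techniques

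We measure time by the accumulated error:
$$Q_t=\frac1n\sum_i\sum_{k\ne y_i}p^{(t)}_{i,k}\in(0,1),\qquad\Lambda_t=1+\sum_{t'<t}Q_{t'},\qquad\tau_t=\tfrac12\log\Lambda_t.$$
We always have $\Lambda_t\to\infty$. Otherwise $V^{(t)}$ would be bounded by (1), and $Q_t$ would be bounded away from zero.

### 5.1 Decomposition Coefficients of a Single Neuron

Let $w$ be row $r$ of $W_l$, and let $\beta>0$ be the gap between the two values in row $r$ of $B_l$. We have $u_i=\sum_{k\ne y_i}p_{i,k}(e_{y_i}-e_k)$, and $\sigma'$ is even. So (1) becomes
$$w_{t+1}=w_t+\sum_i\omega_{i,t}\,\sigma'(\langle w_t,v_{i,t}\rangle)\,v_{i,t},\tag{2}$$
where
$$v_{i,t}=S_l[r,y_i]\,h^{(t)}_{l-1,i},\qquad\omega_{i,t}=\frac{\eta\beta}n\sum_{k:\,S_l[r,k]\ne S_l[r,y_i]}p^{(t)}_{i,k}.\tag{3}$$
The layers above the neuron affect it only through the positive weights $\omega_{i,t}$.

The inputs $v_{i,t}$ move, so we decompose $w_t$ along their limits. The remainder of this decomposition turns out to be bounded.

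**Lemma 5.1.** *Let $\xi_1,\dots,\xi_N$ be regular, let $j:[n]\to[N]$, and let $T\le\infty$. Suppose $w_t$ follows (2) with $\omega_{i,t}\ge0$ and $\|w_0\|\le C_0$. Suppose also that, for some $c_0>0$,*
$$\|v_{i,t}-\xi_{j(i)}\|\le C_0\Lambda_t^{-c_0}\ \ (t\le T),\qquad\frac{Q_t}{C_0}\le\sum_{i:\,j(i)=j}\omega_{i,t}\le C_0Q_t\ \ (t<T,\ j\in[N]).$$
*Then $\langle w_t,v_{i,t}\rangle\ge\tau_t-C$ for all $i$ and $t\le T$, where $C$ depends only on $C_0$, $c_0$ and the $\xi_j$. If $T=\infty$, then $w_t/\tau_t\to\hat w$.*

*The same conclusions hold for a family that is only separable, provided $\langle w_t,v_{i,t}\rangle\ge0$ for all $i$ and $t\le T$.*

### 5.2 Activation Patterns across Layers

Call time $t$ *$\kappa$-balanced* if $p^{(t)}_{i,k}\le\kappa\,p^{(t)}_{i',k'}$ whenever $k\ne y_i$ and $k'\ne y_{i'}$. Under balance, the conclusion of Lemma 5.1 for one layer supplies its hypothesis for the next.

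**Lemma 5.2.** *Assume (D) and (F), and suppose that all times $t<T$ are $\kappa$-balanced. Then*
$$\|h^{(t)}_{l,i}-s_{l,y_i}\|\le C_*/\Lambda_t\qquad\text{for all } i \text{ and } t\le T\tag{4}$$
*in every layer $l$. The constant $C_*$ depends only on the data, the feedback, $\eta$, $D$ and $\kappa$. If $T=\infty$, then $W_l^{(t)}/\tau_t\to\hat W_l$.*

### 5.3 Margins and Automatic Balance

The exponent $1$ in (4) is essential. The output layer moves by $O(\eta_{\rm out}\Lambda_t)$, so the errors in (4) change the logits by a bounded amount for all time.

Let $\Phi_{y,k}=(e_y-e_k)s_{L,y}^\top$ for $k\ne y$, and let $\theta_t=\langle V^{(t)},\hat V\rangle/\|\hat V\|^2$. Let $R_t$ be the orthogonal projection of $V^{(t)}$ onto $\operatorname{span}\{\Phi_{y,k}\}\cap\hat V^\perp$.

**Lemma 5.3 (Automatic balance).** *Assume (F) and $\|V^{(0)}\|\le D$. There is $M\ge1$, depending only on $n$, $S_L$ and $D$, with the following property. For every $C_*$, there is $\eta_0=\eta_0(n,S_L,D,C_*)>0$ such that, if $\eta_{\rm out}\le\eta_0$ and (4) holds for $l=L$, then*
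$$\|R_t\|\le M,\qquad M^{-1}e^{-\theta_t}\le p^{(t)}_{i,k}\le Me^{-\theta_t}\qquad(k\ne y_i,\ t\le T).\tag{5}$$

Since $M$ does not depend on $C_*$, Lemmas 5.2 and 5.3 close an induction on $T$.

## 6 Conclusion and Future Work

We identified the limit of DFA for deep tanh networks on a class of data that includes nearly-orthogonal samples. This proves degeneracy breaking and weight alignment on that class, and Theorem 4.5 shows that degeneracy breaking can fail outside it.

The results are asymptotic: hidden weights grow like $\log\log t$, so the initialization is forgotten slowly. We have not quantified $\eta_0$, and we do not know whether it can be removed beyond Theorem 4.4. Gaussian feedback with three or more classes also remains open, because the sign of a neuron's teaching signal can then change during training.

## A Preliminary Lemmas

For all real $z$, we have $e^{-2|z|}\le\sigma'(z)\le\min\{1,4e^{-2|z|}\}$ and $1-\sigma(z)\le2e^{-2z}$. The next lemma is the recurrence of Kou et al. (2023), with a variable rate.

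**Lemma A.1.** *Let $x_t$ be nondecreasing and $q_t\ge0$.*

- *If $x_{t+1}-x_t\ge q_te^{-x_t}$ for all $t$, then $e^{x_t}\ge e^{x_0}+\sum_{t'<t}q_{t'}$.*
- *If $x_{t+1}-x_t\le\min\{C,q_te^{-x_t}\}$ for all $t$, then $e^{x_t}\le e^{x_0}+e^C\sum_{t'<t}q_{t'}$.*

*Proof.* Sum the inequalities $e^{x_t}(x_{t+1}-x_t)\le e^{x_{t+1}}-e^{x_t}\le e^{x_{t+1}}(x_{t+1}-x_t)$. ∎

**Lemma A.2.** *Let $G$ be the Gram matrix of $\xi_1,\dots,\xi_N$, and let $G^-$ have entries $\max\{-G_{jj'},0\}$. Each of the following implies regularity.*

1. *The family is separable and $G_{jj'}\ge-\mu^2$ for all $j,j'$.*
2. *$G$ has unit diagonal and $\|G^-\|_{\rm op}+\sqrt N\max_j\|G^-_{j\cdot}\|<1$.*
3. *$\|G^{-1}-I\|_{\rm op}\le1/7$ and $G^{-1}\mathbf 1\in[0,3/2]^N$.*

*Proof.* Let $v=\sum_j\rho_j\xi_j$ with $\rho\ge0$, and let $z=G\rho$. For a separable family, $\min_jz_j\le\mu\|v\|$. In cases 1 and 2, it therefore suffices to show $z_j\ge-\mu\|v\|$ for all $j$.

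*Case 1.* Since $\|v\|\ge\mu\|\rho\|_1$, we have $z_j\ge-\mu^2\|\rho\|_1\ge-\mu\|v\|$.

*Case 2.* Put $\gamma=1-\|G^-\|_{\rm op}>0$. Then $\|v\|^2\ge\gamma\|\rho\|^2$, so the family is separable with $\mu^2\ge\gamma/N$. Hence $z_j\ge-\gamma\|\rho\|/\sqrt N\ge-\mu\|v\|$.

*Case 3.* The minimum-norm solution of $\langle w,\xi_j\rangle=1$ shows that $\mu^{-2}\le\mathbf 1^\top G^{-1}\mathbf 1$. By scaling, it suffices to prove $\|v\|^2\ge\mathbf 1^\top G^{-1}\mathbf 1$ when all $|z_j|\ge1$.

Put $\lambda=G^{-1}\mathbf 1$, $\zeta=z-\mathbf 1$ and $J=\{j:z_j\le-1\}$. Then $\zeta_j\le-2$ on $J$, and $\zeta_j\ge0$ off $J$. Since $0\le\rho=\lambda+\zeta+(G^{-1}-I)\zeta$, the entries of $(G^{-1}-I)\zeta$ on $J$ are at least $1/2$. Thus $\sqrt{|J|}\le\frac27\|\zeta\|$, and
$$\|v\|^2-\mathbf 1^\top G^{-1}\mathbf 1=2\lambda^\top\zeta+\zeta^\top G^{-1}\zeta\ge-3\sqrt{|J|}\,\|\zeta\|+\tfrac67\|\zeta\|^2\ge0.\qquad∎$$

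**Proof of Proposition 4.2.**

(a) The signs in a task are constant on each group. Every convex combination of the task vectors therefore has squared norm at least $\lambda/g-\lambda/(2g)$. So $\mu^2\ge\lambda/(2g)$, and Lemma A.2(1) applies.

(b) Every task is $\{\tilde x_i\}$ or $\{-\tilde x_i\}$, and Lemma A.2(1) applies.

(c) By Vershynin (2018, Theorem 4.6.1), the singular values of a $d\times n$ standard Gaussian matrix lie within $C(\sqrt n+u)$ of $\sqrt d$, with probability at least $1-2e^{-u^2}$. So, with probability $1-\delta/2$, the Gram matrix of every task satisfies $\|G-I\|_{\rm op}\le1/8$. This gives $\|G^{-1}-I\|_{\rm op}\le1/7$.

We now use the leave-one-out argument of Hsu et al. (2021). Let $w_{-j}$ be the minimum-norm solution of $\langle w,\xi_{j'}\rangle=1$ for all $j'\ne j$. Block inversion gives
$$(G^{-1}\mathbf 1)_j=(G^{-1})_{jj}\,(1-\langle\xi_j,w_{-j}\rangle).$$
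On the event above, $\|w_{-j}\|^2\le2n$. Since $\xi_j$ is independent of $w_{-j}$, the probability that both $\|w_{-j}\|^2\le2n$ and $|\langle\xi_j,w_{-j}\rangle|>1/4$ is at most $2e^{-d/(64n)}$. A union bound over $j$ and the $m_1$ tasks gives $(G^{-1}\mathbf 1)_j\in[0,10/7]$. Lemma A.2(3) applies.

(d) We have $s_{l,2}=-s_{l,1}$. Each task in a layer $l\ge2$ therefore consists of one repeated vector $\pm s_{l-1,1}$. It is regular, and $\hat W_l=s_{l,1}s_{l-1,1}^\top/m_{l-1}=S_lS_{l-1}^+$.

(e) The tasks are orthogonal families, so they are regular and $\hat W_l=S_lS_{l-1}^\top/m_{l-1}$. Also, $\Pi(S_L^\top S_L)^{-1}=\Pi/m_L$.

(f) Put $\nu=1/(2^{K-1}-1)$. The matrix $S_l^\top S_l/m_l$ has mean
$$\Gamma=(1+\nu)I-\nu\mathbf 1\mathbf 1^\top,\qquad\text{and}\qquad\Gamma^{-1}=\frac1{1+\nu}\Big(I+\frac{\mathbf 1\mathbf 1^\top}{2^{K-1}-K}\Big).$$
For every non-constant sign vector $\epsilon$, three strict inequalities hold at $\Gamma$.

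- The matrix $G=\operatorname{diag}(\epsilon)\Gamma\operatorname{diag}(\epsilon)$ has at most $K-2$ negative entries per row, each equal to $-\nu$. The quantity in Lemma A.2(2) is thus at most $\nu\big(K-2+\sqrt{K(K-2)}\big)<\nu(2K-3)\le1$.
- The matrix $\Pi\Gamma^{-1}=\Pi/(1+\nu)$ has negative off-diagonal entries.
- If $K\ge4$, then $\epsilon_k(\Gamma^{-1}\epsilon)_k>0$ for all $k$, because $|\mathbf 1^\top\epsilon|\le K-2<2^{K-1}-K$.

These inequalities persist in a neighborhood of $\Gamma$ that depends only on $K$. By Hoeffding's inequality, all the matrices $S_l^\top S_l/m_l$ lie in it with probability $1-\delta$.

Regularity is invariant under scaling, so the first two inequalities give (F). The third says that the minimum-norm solution of $S_{l-1}^\top w=\epsilon$ is a positive combination of the task vectors. By the KKT conditions, it is the max-margin vector. ∎

## B Coefficient Analysis

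**Proof of Lemma 5.1.** Constants depend only on $C_0$, $c_0$ and the $\xi_j$. All times are at most $T$. Define
$$\alpha_{j,t}=\sum_{i:\,j(i)=j}\omega_{i,t}\,\sigma'(\langle w_t,v_{i,t}\rangle),\qquad\rho_{j,t}=\sum_{t'<t}\alpha_{j,t'},\qquad\bar w_t=\sum_j\rho_{j,t}\,\xi_j.$$
Put $a_t=\sum_j\alpha_{j,t}$, $P_t=\sum_j\rho_{j,t}$ and $z_{j,t}=\langle\bar w_t,\xi_j\rangle$. Note that $a_t\le CQ_t\le C$.

*Step 1: the remainder $w_t-\bar w_t$ is bounded.* Once $\Lambda_t$ exceeds a constant, $\langle v_{i,t},\hat w\rangle\ge1/2$ for all $i$. The earlier steps contribute at most $C$ to $P_t$. Hence $\langle w_t,\hat w\rangle\ge P_t/2-C$, and so $P_t\le C(1+\|w_t\|)$.

If $z>2\log\Lambda_t$, then $z\sigma'(z)\le4e^{-z}\le4\Lambda_t^{-2}$. Splitting the examples at this threshold gives
$$\|w_{t+1}\|^2-\|w_t\|^2\le4a_t\log\Lambda_t+CQ_t\Lambda_t^{-2}+Ca_t.$$
Since $\Lambda_{t+1}\le2\Lambda_t$, we have $\sum_tQ_t\Lambda_t^{-2}\le2$. Therefore $\|w_t\|^2\le C+C(1+\log\Lambda_t)P_t$. Combining the two bounds yields
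$$\|w_t\|+P_t\le C(1+\log\Lambda_t).\tag{6}$$

By (6), the sum of $a_t$ over the steps with $\Lambda_t\in[2^b,2^{b+1})$ is at most $C(1+b)$. Consequently,
$$\|w_t-\bar w_t\|\le C_0+C_0\sum_{t'<t}a_{t'}\Lambda_{t'}^{-c_0}\le C.$$
Using (6) again, $|\langle w_t,v_{i,t}\rangle-z_{j(i),t}|\le C$. It follows that
$$\bar w_0=0,\qquad\bar w_{t+1}=\bar w_t+\sum_j\alpha_{j,t}\xi_j,\qquad\alpha_{j,t}\asymp Q_te^{-2|z_{j,t}|}.\tag{7}$$

*Step 2: the direction.* Let $X_t=\|\bar w_t\|$ and $z_*=\min_j|z_{j,t}|$. Regularity gives $z_*\le\mu X_t$. Under the alternative hypothesis of the lemma, all $z_{j,t}\ge-C$, so $z_*\le\min_jz_{j,t}+C\le\mu X_t+C$.

The function $xe^{-2x}$ is bounded on $[0,\infty)$. So (7) gives
$$\sum_j\alpha_{j,t}(|z_{j,t}|-z_*)\le CQ_te^{-2z_*}\le Ca_t.$$
Expanding $X_{t+1}^2$, we obtain $X_{t+1}^2\le(X_t+\mu a_t)^2+Ca_t$. Also, $\langle\bar w_t,\hat w\rangle\ge P_t$, so $X_t\ge\mu P_t$. Taking square roots,
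$$X_{t+1}\le X_t+\mu a_t+Ca_t/P_{t+1}.$$
Up to the first time that $P_t\ge1$, we have $X_t\le C$. Summing from that time gives $X_t\le\mu P_t+C\log(2+P_t)$. Therefore
$$\|\bar w_t-\mu^2P_t\hat w\|^2\le X_t^2-\mu^2P_t^2\le C(1+P_t)\log(2+P_t).\tag{8}$$
In particular, $z_{j,t}\ge\mu^2P_t-C\sqrt{(1+P_t)\log(2+P_t)}\ge-C$. We may thus drop the absolute values in (7):
$$\alpha_{j,t}\asymp Q_te^{-2z_{j,t}}.\tag{9}$$

*Step 3: the sharp lower bound.* Let $\pi_t$ be the projection of $\bar w_t$ onto the polyhedron $\mathcal K_t=\{w:\langle w,\xi_j\rangle\ge\tau_t\text{ for all }j\}$. Put
$$d_t=\|\bar w_t-\pi_t\|,\qquad\zeta_j=z_{j,t}-\tau_t,\qquad\gamma=\max\{0,-\min_j\zeta_j\}.$$
Cauchy–Schwarz gives $\gamma\le Cd_t$. Since $\bar w_t+\gamma\hat w\in\mathcal K_t$, we also have $d_t\le\gamma/\mu$.

Let $q=Q_t/\Lambda_t\le1$. Then $\tau_{t+1}-\tau_t\le q/2$, and (9) reads $\alpha_{j,t}\asymp qe^{-2\zeta_j}$. The point $\pi_t+(\tau_{t+1}-\tau_t)\hat w$ lies in $\mathcal K_{t+1}$, and $\langle\bar w_t-\pi_t,\xi_j\rangle\le\zeta_j$. Hence
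$$
\begin{aligned}
d_{t+1}^2&\le d_t^2+2\sum_j\alpha_{j,t}\zeta_j+Cqd_t+C(a_t^2+q^2)\\
&\le d_t^2+q\big(-c\gamma e^{2\gamma}+C\gamma+Ce^{2\gamma}\big).
\end{aligned}
$$
The second line uses $\alpha_{j,t}\zeta_j\le Cq$ for $\zeta_j>0$, and $a_t^2\le Ca_t\le Cqe^{2\gamma}$.

If $\gamma$ exceeds a suitable constant, then $d_{t+1}\le d_t$. Otherwise, $d_{t+1}\le C$. Since $d_0=0$, we conclude that $d_t\le C$ at all times. So $z_{j,t}\ge\tau_t-C$, and Step 1 gives the first claim.

*Step 4: the limit.* Let $T=\infty$. Step 3 gives $P_t\to\infty$. By (8), $\bar w_t=\mu^2P_t(\hat w+o(1))$, and so $\min_jz_{j,t}=\mu^2P_t(1+o(1))$. Step 3 then yields $\mu^2P_t\ge(1-o(1))\tau_t$.

For the reverse bound, fix $\varepsilon\in(0,1)$ and put $x_t=2(1-\varepsilon)\mu^2P_t$. Its increments are bounded, and (9) gives $x_{t+1}-x_t\le C_\varepsilon Q_te^{-x_t}$. By Lemma A.1, $x_t\le2\tau_t+C_\varepsilon$. Hence $\mu^2P_t/\tau_t\to1$, and $w_t/\tau_t\to\hat w$. ∎

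**Proof of Lemma 5.2.** Balance gives $p^{(t)}_{i,k}\ge Q_t/(\kappa K)$ for $k\ne y_i$. The sum in (3) is nonempty, because no feedback row is constant. Thus
$$\frac{\eta\beta}{n\kappa K}\,Q_t\le\omega_{i,t}\le\eta\beta\,Q_t.$$

In layer 1, apply Lemma 5.1 to each task with $j(i)=i$. Since $1-\sigma(z)\le2e^{-2z}$, this proves (4) for $l=1$.

If (4) holds in layer $l-1$, then Lemma 5.1 applies to each task in layer $l$, with $j(i)=y_i$ and $c_0=1$. This proves (4) in layer $l$. For $T=\infty$, the same applications give the limits. ∎

## C Margin Results and Loss Convergence

**Proof of Lemma 5.3.** Write $m=m_L$. In this proof, the constants $c,C,c_1,C_1$ depend only on $n$, $S_L$ and $D$.

*Step 1: geometry.* We have $\hat Vs_{L,y}=\Pi e_y$, so $\langle\hat V,\Phi_{y,k}\rangle=1$ for all $k\ne y$. Moreover, $\hat V=\sum\lambda_{y,k}\Phi_{y,k}$ with all $\lambda_{y,k}>0$:

- For $K=2$, take $\lambda_{y,k}=1/(4m)$.
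- Otherwise, take $\lambda_{y,k}=-[\Pi(S_L^\top S_L)^{-1}]_{ky}$, and use that the columns of this matrix sum to zero.

It follows that
$$\langle V^{(t)},\Phi_{y,k}\rangle=\theta_t+\langle R_t,\Phi_{y,k}\rangle,\qquad\sum\lambda_{y,k}\langle R_t,\Phi_{y,k}\rangle=0.$$
A nonzero element of $\operatorname{span}\{\Phi_{y,k}\}\cap\hat V^\perp$ therefore has a negative inner product with some $\Phi_{y,k}$. By compactness,
$$\min_{y,k}\langle R_t,\Phi_{y,k}\rangle\le-c\|R_t\|.\tag{10}$$

*Step 2: replacing the features by the codes.* By (1), $\|V^{(t+1)}-V^{(t)}\|\le\eta_{\rm out}\sqrt{2m}\,Q_t$. So $\|V^{(t)}\|\le D+\eta_{\rm out}\sqrt{2m}\,\Lambda_t$. For $k\ne y_i$, put
$$g_{i,k}=\langle e_{y_i}-e_k,V^{(t)}h^{(t)}_{L,i}\rangle,\qquad\psi_{i,k}=\langle R_t,\Phi_{y_i,k}\rangle.$$
The feature error is at most $\min\{2\sqrt m,C_*/\Lambda_t\}$. If $2\sqrt m\,C_*\eta_0\le1$, we obtain
$$|g_{i,k}-\theta_t-\psi_{i,k}|\le\Delta:=3\sqrt mD+1.\tag{11}$$
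Also, by (4),
$$V^{(t+1)}-V^{(t)}=\eta_{\rm out}\Big(\frac1n\sum_{i,k}p_{i,k}\Phi_{y_i,k}+E_t\Big),\qquad\|E_t\|\le\sqrt2\,C_*Q_t/\Lambda_t.\tag{12}$$

*Step 3: a restoring force.* Let $\bar\theta=(D+1)/\|\hat V\|$. We claim that, whenever $\theta_t\ge-\bar\theta$,
$$\frac1n\sum_{i,k}p_{i,k}\psi_{i,k}\le Q_t\,(-c_1\|R_t\|+C_1).\tag{13}$$

Let $g_*$ be the smallest of the $g_{i,k}$, and let $p_*$ and $\psi_*$ belong to the same pair. The softmax formula gives
$$p_{i,k}\le\min\{1,e^{-g_{i,k}}\},\qquad p_*\ge\min\{1,e^{-g_*}\}/K.$$
Hence $Q_t/K^2\le p_*\le nQ_t$. By (10) and (11), $g_*\le\theta_t+\Delta$, and so $p_*\ge ce^{-\theta_t}$.

Each pair with $\psi_{i,k}>0$ therefore satisfies
$$p_{i,k}\psi_{i,k}\le e^{\Delta-\theta_t}\psi_{i,k}e^{-\psi_{i,k}}\le Cp_*.$$
On the other hand, $\psi_*\le-c\|R_t\|+2\Delta$ by (10) and (11). Summing over the pairs proves (13).

*Step 4: boundedness.* Choose $\Lambda_*\ge1$, depending on $C_*$, such that
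$$\|E_t\|\le Q_t\min\Big\{\frac{c_1}2,\frac1{2\|\hat V\|}\Big\}\quad\text{whenever }\Lambda_t\ge\Lambda_*.$$
Decrease $\eta_0$ so that $\eta_0\sqrt{2m}(\Lambda_*+1)\le1$. Up to and including the first time that $\Lambda_t\ge\Lambda_*$, we have $\|V^{(t)}\|\le D+1$. During this period, $\theta_t\ge-\bar\theta$ and $\|R_t\|\le D+1$.

From that time on, (12) gives
$$\frac{\eta_{\rm out}Q_t}{2\|\hat V\|^2}\le\theta_{t+1}-\theta_t\le\frac{3\eta_{\rm out}Q_t}{2\|\hat V\|^2}.\tag{14}$$
So $\theta_t\ge-\bar\theta$ throughout. By (12) and (13),
$$\|R_{t+1}\|^2\le\|R_t\|^2+\eta_{\rm out}Q_t\,(-c_1\|R_t\|+2C_1+2m).$$
Each step changes $R_t$ by at most $1$ in norm. Hence
$$\|R_t\|\le1+\max\{D,\ (2C_1+2m)/c_1\}.$$

By (11), all $g_{i,k}$ now lie within $C$ of $\theta_t\ge-\bar\theta$. Since $p_{i,k}=e^{-g_{i,k}}/(1+\sum_{k'\ne y_i}e^{-g_{i,k'}})$, this proves (5), with $M$ independent of $C_*$. ∎

**Proof of Theorem 4.1.**

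*Induction.* Take $M$ from Lemma 5.3. Take $C_*$ from Lemma 5.2 with $\kappa=M^2$, and then take $\eta_0$ from Lemma 5.3.

Suppose all times $t<T$ are $M^2$-balanced, which is vacuous for $T=0$. Lemma 5.2 gives (4) up to time $T$. Lemma 5.3 then shows that time $T$ is $M^2$-balanced. Therefore (4) and (5) hold for all time, and $W_l^{(t)}/\tau_t\to\hat W_l$.

*Rates.* By (5) and (14), $\theta_{t+1}-\theta_t\asymp e^{-\theta_t}$ for large $t$. Lemma A.1 gives $\theta_t=\log t+O(1)$. By (11), all margins equal $\log t+O(1)$, and so the loss is $\Theta(1/t)$.

Next, $Q_t\asymp1/t$. Hence $\Lambda_t\asymp\log t$ and $\tau_t=\frac12\log\log t+O(1)$. This proves the claims for the hidden layers.

Finally, by (12), the component of $V^{(t)}$ orthogonal to all $\Phi_{y,k}$ has norm
$$O\Big(1+\sum_{t'<t}Q_{t'}/\Lambda_{t'}\Big)=O(\log\log t).$$
The remaining component is $\theta_t\hat V+R_t$. Thus $V^{(t)}/\log t\to\hat V$. ∎

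**Proof of Corollary 4.3.** For sign feedback, $B_l=S_l$, and Proposition 4.2 gives the limit. With $\Gamma_l=S_l^\top S_l/m_l$, the cosine equals
$$\frac{\operatorname{tr}\Gamma_l}{\sqrt{\operatorname{tr}(\Gamma_l\Gamma_{l-1}^{-1})\operatorname{tr}(\Gamma_l\Gamma_{l-1})}}.$$
In case (e), this is $1$. In case (f), $\Gamma_l\to\Gamma$ in probability, and the expression tends to $(1+(K-1)\nu^2)^{-1/2}$.

For $K=2$, we have $s_{l,1}=\operatorname{sign}(b_l)$. So $\hat W_l$ is a positive multiple of $\operatorname{sign}(b_l)\operatorname{sign}(b_{l-1})^\top$, which gives the first cosine.

For the second, define $\delta_L=V^\top(e_1-e_2)$ and $\delta_{l-1}=W_l^\top[\sigma'(W_lh_{l-1,i})\odot\delta_l]$. The two signals are $b_l$ and $\delta_l$, multiplied by the same nonzero scalar. Theorem 4.1 shows that $\delta_L$ converges in direction to $\operatorname{sign}(b_L)$. If $\delta_l$ has the signs of $b_l$, then so does $\sigma'\odot\delta_l$. The entrywise limit of $W_l/\tau_t$ then shows that $\delta_{l-1}$ converges in direction to $\operatorname{sign}(b_{l-1})$. Downward induction completes the proof. ∎

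## D Role of the Assumptions

**Proof of Theorem 4.4.** Let $0<G_{\min}\le G_{\max}$ be the extreme values of $\langle\tilde x_i,\tilde x_{i'}\rangle$. For a first-layer neuron, define $P_t$ as in Appendix B. Then
$$\langle w_t,v_{i,t}\rangle\ge G_{\min}P_t-C,\qquad|\langle w_t,v_{i,t}\rangle|\le G_{\max}P_t+C.$$
Since $K=2$, we have $\sum_i\omega_{i,t}=\eta\beta Q_t$. So $P_{t+1}-P_t\ge cQ_te^{-2G_{\max}P_t}$, and Lemma A.1 gives $G_{\max}P_t\ge\tau_t-C$. Hence
$$\|h^{(t)}_{1,i}-s_{1,y_i}\|\le C\Lambda_t^{-G_{\min}/G_{\max}}.$$

Every task in a higher layer consists of a single repeated vector. Lemma 5.1 thus applies layer by layer with $N=1$, where its hypothesis on the weights requires no balance. Since $L\ge2$, we obtain (4) for $l=L$ and all $t$.

For $K=2$ we have $\Phi_{1,2}=\Phi_{2,1}$, so $R_t=0$. Since $\|V^{(t)}\|=O(\Lambda_t)$, all margins equal $\theta_t+O(1)$. By (12), inequality (14) holds for large $t$, so $\theta_t$ is bounded below. This gives (5) for some $M$ and all $t$.

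Assumptions (D) and (F) hold by Proposition 4.2(b) and (d). Lemma 5.2 with $T=\infty$, together with the rate computation in the proof of Theorem 4.1, finishes the proof. ∎

**Proof of Theorem 4.5.** Take $\tilde x_1=(1,0)$ and $\tilde x_2=(-q,H)$, with $q>1$ and $H>0$. The vector $(1,(1+q)/H)$ has inner product $1$ with both. So $\mu^{-2}\le1+(1+q)^2/H^2$. For $q$ close to $1$ and $H$ large, we get $q\le(1+\varepsilon)\mu^2$.

Initialize every layer except the first at zero, and take $M$ from Lemma 5.3. We repeat the induction in the proof of Theorem 4.1. Suppose that all times $t<T$ are $M^2$-balanced.

For a first-layer neuron, let $z_i=\langle w_t,v_{i,t}\rangle$ and $\alpha_i=\omega_{i,t}\sigma'(z_i)$. In one step, these preactivations change by
$$\Delta z_1=\alpha_1-q\alpha_2,\qquad\Delta z_2=-q\alpha_1+(q^2+H^2)\alpha_2.$$
Let $Z$ be a large constant, depending on $q$, $H$, $M$, $\eta$ and the feedback. We use two types of neuron.

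*Type I starts at $z_1=z_2=Z$.* While both $z_i\ge0$, we have $\alpha_2/\alpha_1\asymp e^{-2(z_2-z_1)}$. The increment of $z_2-z_1$ is
$$(q^2+H^2+q)\alpha_2-(1+q)\alpha_1.$$
It is bounded, and it points toward zero when $|z_2-z_1|$ is large. Hence $|z_2-z_1|\le C$, with $C$ independent of $Z$.

Also, $qz_1+z_2$ has increment $H^2\alpha_2\ge0$. By induction, both $z_i\ge Z-C\ge0$ up to time $T$. The last sentence of Lemma 5.1 now gives $z_i\ge\tau_t-C$.

*Type II starts at $z_1=0$ and $z_2=-Z$.* While $z_1\ge0$ and $z_1+z_2\le-Z$, we have $\alpha_2\le4M^2e^{-2Z}\alpha_1$. For large $Z$, this gives $\Delta z_1\ge\alpha_1/2$ and
$$\Delta(z_1+z_2)=-(q-1)\alpha_1+(q^2+H^2-q)\alpha_2\le0.$$
Both conditions therefore persist up to time $T$. Since $\Delta z_1\ge cQ_te^{-2z_1}$, Lemma A.1 gives $z_1\ge\tau_t-C$. Hence $z_2\le-\tau_t+C$.

*The two initializations.* In the first, all first-layer neurons have type I. Then (4) holds in layer 1, and it propagates to the higher layers as in Lemma 5.2.

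In the second, one neuron has type II and the others have type I. The first-layer features then lie within $C/\Lambda_t$ of $s_{1,1}$ on example 1, and of $s_{1,2}$ with one entry flipped on example 2. For a second-layer neuron, the two limiting signed inputs have inner product $m_1-2\ge0$. They are regular by Lemma A.2(1). So Lemma 5.1 gives (4) in layer 2, and then in all higher layers.

In both cases, Lemma 5.3 closes the induction for small enough $\eta_{\rm out}$, and the rate computation in the proof of Theorem 4.1 applies. From the first initialization, Lemma 5.1 gives all the limits in Theorem 4.1. From the second, the loss is $\Theta(1/t)$, while the type II neuron has $z_2\to-\infty$. Its activation on $x_2$ therefore converges to the opposite of its code entry. ∎
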